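# Minimax Covariance Estimation for High-dimensional Compositional Data at Every Sequencing Depth

Claude

*Autonomous unpublished manuscript*

Microbial compositions are observed through a finite number $N$ of sequencing reads per sample, and many of the resulting counts are zero. The existing theory of sparse basis covariance estimation treats the compositions as known exactly, that is, $N=\infty$. In that setting He, Liu, Zhang and Zhou obtained the spectral norm rate $s(\log p/n)^{(1-q)/2}$ under finite fourth moments, for $n$ samples, $p$ taxa and $\ell_q$ sparsity level $s=O(p\sqrt{\log p/n})$. In this article we determine the minimax risk under the same moment condition, up to constants, for every $n$, every $2\le N\le\infty$ and every $4\le s\le p/16$. At $N=\infty$ the result sharpens their bound. A finite depth adds a term of order $\sqrt p/\log^2N$ to the entrywise error level, so their rate can be attained from counts if and only if $\log N\gtrsim(np/\log p)^{1/4}$. The estimator is explicit. It replaces logarithms by harmonic numbers, and its bias is controlled by the frequency of zero counts. For log-abundances that are sub-Gaussian with parameter $\sigma$, we show that the critical depth falls to $p\exp\{(\sqrt2\sigma+o(1))\sqrt{\log n}\}$.

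## 1 Introduction

A large covariance matrix can be estimated from few observations when its rows are sparse. For rows satisfying $\sum_j|\omega_{ij}|^q\le s$, Bickel and Levina (2008) showed that thresholding has spectral norm error of order $s(\log p/n)^{(1-q)/2}$. Cai and Liu (2011) made the thresholds adaptive, and Cai and Zhou (2012) proved optimality under growth conditions on $(n,p,s)$. Avella-Medina et al. (2018) reached the same rate under fourth moments by thresholding a robust pilot estimator.

Microbiome studies lose information at two further stages. The absolute abundances, called the basis, are first normalized to a composition (Aitchison, 1982). The composition is then sampled by a sequencer, which returns $N$ reads. The target is the covariance matrix of the log-abundances before either loss.

The first loss has been studied extensively. Friedman and Alm (2012) used sparsity to recover the basis variances approximately from log-ratio variances. Cao, Lin and Li (2019) thresholded the centered log-ratio covariance matrix and proved the rate
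$$s\big(\sqrt{\log p/n}+s/p\big)^{1-q}\tag{1.1}$$
for sub-Gaussian log-abundances. He, Liu, Zhang and Zhou (2020, Theorem 4.2) used a median-of-means pilot to obtain $s(\log p/n)^{(1-q)/2}$ under fourth moments. They assume $s=O(p\sqrt{\log p/n})$, $\log p=o(n)$ and variances bounded away from zero. Li et al. (2023) analyzed a Huber-type pilot under fourth moments, and Molstad, Ekvall and Suder (2024) gave error bounds for a positive definite penalized estimator.

These guarantees concern exact compositions. In applications, including that of He et al., observed proportions are used instead and zeros are replaced by a pseudo-count. Log-ratio analyses of such data are known to depend on the depth (te Beest et al., 2021). Shi, Zhou and Zhang (2022) account for finite depth in regression when all proportions are of order $1/p$, and Zhang, Wang and Lin (2023) discuss zeros in precision matrix estimation. We know of no earlier minimax theory for the sparse basis covariance matrix based on counts.

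In this article we supply such a theory. Our main result, Theorem 4.4, states that under fourth moments the minimax spectral norm risk is of order
$$s\left[\min\left\{1,\ \sqrt{\frac{\log\{e+p/(sn^{q/2})\}}{n}}+\Big(\frac sp\Big)^{1/q}+\frac{\sqrt p}{\log^2N}\right\}\right]^{1-q},\tag{1.2}$$
where $(s/p)^{1/q}$ is read as zero if $q=0$. The three terms are the costs of sampling, normalization and sequencing. The first two sharpen their counterparts in (1.1), and the third is our principal contribution. The upper bound rests on an exact representation of transformed nonzero counts as log-abundances plus independent Gumbel noise. For the lower bound we construct two laws with sparse, well separated covariance matrices and identical count distributions. Theorem 4.5 locates the critical depth under the sub-Gaussian condition of Cao, Lin and Li.

We use the following notation. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. We write $\mathbf e_j$ for the coordinate vectors, $\mathbf 1_B$ for the indicator vector of a set $B$, $\mathbf 1$ for the vector of ones, and $I(\cdot)$ for an indicator. We put $(x)_+=\max(x,0)$ and $0^0=0$. Positive constants $c,C$ may change from line to line. They, and the constants implicit in $\asymp$ and $\gtrsim$, never depend on $n,p,s$ or $N$.

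Section 2 describes the model and the Gumbel representation. Section 3 defines the estimator, Section 4 states the results, and Section 5 discusses their scope. The theorems are proved in the Appendix.

## 2 Preliminaries

Let $\mathbf Y\in\mathbb R^p$ be the vector of log-abundances, with covariance matrix $\Omega_0=(\omega_{ij})$. The composition is $\mathbf X=x(\mathbf Y)$, where $x_j(\mathbf y)=e^{y_j}/\sum_ie^{y_i}$. The read counts satisfy
$$\mathbf R\mid(\mathbf Y,N)\sim\text{Multinomial}(N,\mathbf X).$$
We observe $n$ independent copies of $\mathbf R$. Unless it is declared fixed, the depth $N$ may be random and may depend on $\mathbf Y$ in any way. The *zero rate* is
$$\rho=\max_j\Pr(R_j=0).$$
By $N=\infty$ we mean that $\mathbf X$ itself is observed, and we then put $\rho=0$.

Aitchison's variation matrix has entries $t_{ij}=\operatorname{Var}(Y_i-Y_j)$. For all $i,j,l$, distinct or not,
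$$\omega_{ij}=\tfrac12(\omega_{ii}+\omega_{jj}-t_{ij}),\qquad \tfrac12(t_{ij}+t_{il}-t_{jl})=\omega_{ii}-\omega_{ij}-\omega_{il}+\omega_{jl}.\tag{2.1}$$

The next lemma connects the counts to $\mathbf Y$. It uses the exponential race behind the Gumbel-max trick; see, for example, Balog et al. (2017).

**Lemma 2.1.** *The triple $(\mathbf Y,N,\mathbf R)$, with $N$ finite, can be realized together with random variables $S$, $\xi_j$ and $V_j$, $1\le j\le p$, such that:*

1. *the $\xi_j$ are independent standard Gumbel variables, independent of $(\mathbf Y,N)$;*
2. *given $\mathbf R$, the $V_j$ are independent, and when $R_j>0$, $V_j$ is distributed as the maximum of $R_j$ independent standard exponential variables;*
3. *$V_j=Y_j+\xi_j+S$ whenever $R_j>0$.*

*Proof.* Given $(\mathbf Y,N)$, run independent Poisson processes with rates $X_1,\dots,X_p$. Their superposition has rate one, and its points carry independent labels with law $\mathbf X$, independent of the arrival times. Let $R_j$ count the labels $j$ among the first $N$ points. Let $A$ be the time of point $N+1$, and let $A_j$ be the first arrival time of process $j$. The variables $\xi_j=-\log(X_jA_j)$ satisfy part 1.

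Put $V_j=\log(A/A_j)$ if $R_j>0$, and $V_j=0$ otherwise. Part 3 holds with $S=\log A-\log\sum_ie^{Y_i}$.

Divided by $A$, the first $N$ arrival times are uniform order statistics on $[0,1]$. Given $(\mathbf Y,N,\mathbf R)$, their labels are in uniformly random order. The rescaled points with labels $1,\dots,p$ therefore form independent uniform samples of sizes $R_1,\dots,R_p$. Since $A_j/A$ is the minimum of the $j$th sample, part 2 follows. ∎

The maximum of $m$ independent standard exponentials has the law of a sum of independent exponentials with means $1,1/2,\dots,1/m$. Its mean is thus $h(m)$ and its variance is $\pi^2/6-g(m)$, where
$$h(m)=\sum_{l=1}^m\frac1l,\qquad g(m)=\sum_{l>m}\frac1{l^2}.$$
Harmonic numbers are classical substitutes for logarithms in inverse binomial sampling (DeGroot, 1959; Mendo, 2024) and in entropy estimation (Grassberger, 1988).

## 3 Robust Covariance Matrix Estimator for Compositional Count Data

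We estimate in turn the variation matrix, the basis variances and $\Omega_0$. Working with two taxa at a time prevents a zero count from affecting the other pairs.

For independent count vectors $\mathbf R,\mathbf R'$ and $i\ne j$, define
$$Q_{ij}=\tfrac12\Big[\{h(R_i)-h(R_j)-h(R_i')+h(R_j')\}^2-g(R_i)-g(R_j)-g(R_i')-g(R_j')\Big]I(R_iR_jR_i'R_j'>0).$$
When $N=\infty$, use $Q_{ij}=\frac12\{\log(X_i/X_j)-\log(X_i'/X_j')\}^2$ instead.

Let $M$ be an odd integer with $3\le M\le n/2$. Form $M$ disjoint groups, each consisting of $\lfloor n/(2M)\rfloor$ disjoint pairs of samples. Average $Q_{ij}$ within each group, and let $\hat t_{ij}$ be the median of the $M$ averages. Put $\hat t_{ii}=0$. This is the median-of-means device (Lerasle and Oliveira, 2011), which He et al. apply to centered log-ratios.

For most pairs $(j,l)$, sparsity makes the last three terms in (2.1) small. We therefore set
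$$\hat d_i=\operatorname*{median}_{1\le j,l\le p}\ \tfrac12(\hat t_{ij}+\hat t_{il}-\hat t_{jl}),\qquad \tilde\omega_{ij}=\tfrac12(\hat d_i+\hat d_j-\hat t_{ij}),$$
and write $\tilde\Omega=(\tilde\omega_{ij})$. The median takes the place of the averages used by Friedman and Alm (2012) and by Cao, Lin and Li (2019). The final estimator is
$$\hat\Omega=(\hat\omega_{ij}),\qquad \hat\omega_{ij}=\tau_\lambda(\tilde\omega_{ij}),\qquad \tau_\lambda(z)=\operatorname{sgn}(z)(|z|-\lambda)_+ .$$
After $h$ and $g$ have been evaluated at the counts, it takes $O(np^2+p^3)$ operations to compute.

## 4 Theoretical Analysis

We work under two conditions.

**Assumption A**: For some $r\ge4$ and $\kappa\ge1$, $\max_jE|Y_j|^r\le\kappa^r$.

**Assumption B**: For some $0\le q<1$ and $0<s\le p/16$, the matrix $\Omega_0$ lies in
$$\mathcal U(q,s)=\Big\{\Omega\succ0:\ \max_i\sum_{j=1}^p|\omega_{ij}|^q\le s\Big\}.$$

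With $r=4$, Assumption A is the moment condition of He et al. Their sparsity condition forces $s=o(p)$, so it implies Assumption B for large $n$. We need no lower bound on the variances. Define
$$\ell=\log\Big(e+\frac p{sn^{q/2}}\Big),\qquad \theta=\begin{cases}(16s/p)^{1/q},&q>0,\\0,&q=0,\end{cases}\qquad \lambda_0=\sqrt{\ell/n}+\theta .$$

The first theorem controls the entries of the pilot estimator.

**Theorem 4.1.** *Under Assumptions A and B there are constants $C_1,C$, depending only on $r$ and $\kappa$, such that with*
$$\lambda_*=C_1\big(\sqrt{M/n}+\theta+\rho^{1-2/r}\big)\tag{4.1}$$
*we have*
$$\Pr\big(\|\tilde\Omega-\Omega_0\|_{\max}>\lambda_*\big)\le p^2e^{-M},\qquad \max_{i,j}E\big(|\tilde\omega_{ij}-\omega_{ij}|-\lambda_*\big)_+^2\le \frac{Ce^{-M}}n .$$

The second theorem gives the spectral norm bound and support recovery.

**Theorem 4.2.** *Let Assumptions A and B hold.*

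*(a) With probability at least $1-p^2e^{-M}$, the following holds for all $\lambda\ge\lambda_*$:*
$$\|\hat\Omega-\Omega_0\|_2\le s(2\lambda)^{1-q},$$
*and $\operatorname{sgn}(\hat\omega_{ij})=\operatorname{sgn}(\omega_{ij})$ whenever $\omega_{ij}=0$ or $|\omega_{ij}|>2\lambda$.*

*(b) Suppose $n\ge8\ell$ and $\rho\le\bar\rho$. Let $M$ be the smallest odd integer with $M\ge2\ell$, and let $\lambda$ be given by (4.1) with $\bar\rho$ in place of $\rho$. Then*
$$E\|\hat\Omega-\Omega_0\|_2\le Cs\big(\lambda_0+\bar\rho^{\,1-2/r}\big)^{1-q}.$$

Under the assumptions of He et al. we have $\theta\le16s/p=O(\sqrt{\log p/n})$. Part (a) with $N=\infty$ and $M$ close to $3\log p$ therefore gives their rate. It also shows that this rate persists for counts, at any depths, as long as $\rho=O(\log p/n)$.

The zero rate is estimable. If $\hat\rho$ is the largest observed fraction of zeros among the taxa, Chernoff's bounds give $\hat\rho+M/n\asymp\rho+M/n$ with probability at least $1-2pe^{-M}$. Since (a) is uniform in $\lambda$, one may use $\hat\rho$ in (4.1) after enlarging $C_1$.

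From now on the depth $N$ is fixed. Let $\mathcal P_r$ be the set of laws of $\mathbf Y$ satisfying Assumptions A and B. The next theorem exhibits an error that no number of samples can remove.

**Theorem 4.3.** *Let $4\le s\le p/16$ and $2\le N<\infty$. There are two centered laws in $\mathcal P_r$ that give exactly the same distribution to $\mathbf R$ and whose covariance matrices satisfy*
$$\|\Omega-\Omega'\|_2\ge c\,s\Big[\min\Big\{1,\frac p{\log^rN}\Big\}\Big]^{(1-2/r)(1-q)},$$
*where $c$ depends only on $q$ and $r$.*

Every law in $\mathcal P_r$ has $\rho\le Cp/\log^rN$; see (A.6). The exponent of $\rho$ in Theorem 4.2 is therefore optimal.

For a class $\mathcal P$ of laws, define the minimax risk
$$\mathfrak M(\mathcal P,N)=\inf_{\check\Omega}\sup_{P\in\mathcal P}E\|\check\Omega-\Omega_0\|_2,$$
where $\check\Omega$ ranges over all estimators based on $n$ samples of depth $N$. Our main result determines this risk under fourth moments.

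**Theorem 4.4.** *For all $n\ge1$, $4\le s\le p/16$ and $N\in\{2,3,\dots\}\cup\{\infty\}$,*
$$\mathfrak M(\mathcal P_4,N)\asymp s\left[\min\left\{1,\ \sqrt{\frac\ell n}+\theta+\frac{\sqrt p}{\log^2N}\right\}\right]^{1-q},$$
*with constants depending only on $q$ and $\kappa$. The upper bound is attained by $\hat\Omega$, or by the zero matrix when the right side is of order $s$.*

Theorem 4.4 improves the theorem of He et al. in three ways.

- **It covers finite depth.** Under their assumptions, their rate is attainable from counts if and only if $\log N\gtrsim(np/\log p)^{1/4}$.
- **It is sharper at $N=\infty$.** Take $q=0$, $n\asymp\log^2p$ and $s\asymp p/\log p$, which their assumptions allow. Their bound is $s/\sqrt{\log p}$, while the minimax risk is of order $s\sqrt{\log\log p}/\log p$.
- **It needs no relation between $s$ and $n$.** The remaining cost of normalization is $\theta$, in place of the term $s/p$ in (1.1).

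The laws used for the lower bound are centered and have variances in $[1/16,1]$. Imposing these restrictions on the class would not change the rate.

The depth required by Theorem 4.4 is very large because fourth moments allow a single taxon to take almost all the reads of a sample. Lighter tails change the answer. Let $\mathcal G_\sigma$ be the set of laws satisfying Assumption B and $\max_jE\exp(Y_j^2/\sigma^2)\le2$. The latter is Condition 1 of Cao, Lin and Li (2019).

**Theorem 4.5.** *Let $4\le s\le p/16$, $p\le N<\infty$, $L=\log(N/p)$ and $\varepsilon\in(0,1)$. With constants depending only on $q,\sigma,\varepsilon$,*
$$c\,s\exp\Big\{-\frac{(1-q)\{L+C\log\log(np)\}^2}{4\sigma^2}\Big\}\le\mathfrak M(\mathcal G_\sigma,N)\le Cs\Big[\lambda_0+\exp\Big\{-\frac{(1-\varepsilon)L^2}{4\sigma^2}\Big\}\Big]^{1-q}.$$
*In particular, suppose that $n\to\infty$, $\log\log p=o(\sqrt{\log n})$, $\theta=O(\sqrt{\log p/n})$ and $N=\lceil p\exp(\alpha\sqrt{\log n})\rceil$ for a fixed $\alpha>0$. Then*
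$$\mathfrak M(\mathcal G_\sigma,N)=\begin{cases}O\{s(\log p/n)^{(1-q)/2}\},&\alpha>\sqrt2\,\sigma,\\[2pt] s\,n^{-(1-q)\alpha^2/(4\sigma^2)+o(1)},&\alpha<\sqrt2\,\sigma.\end{cases}$$

Thus $n^{o(1)}$ reads per taxon suffice for the rate previously known for exact compositions. Below the critical value $\alpha=\sqrt2\sigma$, every estimator loses a power of $n$.

## 5 Discussion

We have determined the minimax rate for the sparse basis covariance matrix under fourth moments at every depth, and the critical depth under sub-Gaussian tails. These are worst-case statements. For a particular study Theorem 4.2 is more informative, since it expresses the cost of sequencing through the observable zero rate.

Several questions remain. The threshold uses $\kappa$, and the sharp tuning also uses $s$ and $q$. For $r>4$ and for $\mathcal G_\sigma$ we do not claim that the sampling term is sharp. The range $s>p/16$, structural zeros and technical overdispersion of the reads are not treated. The article is theoretical, and the numerical performance of the estimator has not been examined.

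## Appendix: Proofs of Main Theorems

Besides the Hahn–Banach and Riesz representation theorems, we use two classical facts.

- *Markov's polynomial inequality.* A real polynomial $\phi$ of degree at most $D$ on an interval of length $w$ satisfies $\sup|\phi'|\le2D^2\sup|\phi|/w$ there.
- *Le Cam's two-point bound.* If two laws have covariance matrices $\Omega,\Omega'$ and the resulting distributions of the data are at total variation distance $v$, then every estimator has risk at least $(1-v)\|\Omega-\Omega'\|_2/2$ under one of them.

Throughout, $\mathbf U$ is a vector of $p$ independent uniform signs, and $U_0,U_1',U_2',\dots$ are further independent uniform signs. We begin with three lemmas.

**Lemma A.1.** *Under Assumption A there is $C_0=C_0(r,\kappa)$ such that $EQ_{ij}^2\le C_0^2$ and $|EQ_{ij}-t_{ij}|\le C_0\rho^{1-2/r}$ for all $i\ne j$.*

*Proof.* Put $W=Y_i-Y_j-Y_i'+Y_j'$, so that $EW^2=2t_{ij}$. If $N=\infty$, then $Q_{ij}=W^2/2$ and both claims follow.

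Otherwise apply Lemma 2.1 to the two samples independently. Let
$$\Xi=\xi_i-\xi_j-\xi_i'+\xi_j',\qquad Q^*=\tfrac12(W+\Xi)^2-\pi^2/3 .$$
The variable $\Xi$ is centered, independent of $W$, and has variance $4\pi^2/6$. Hence $EQ^*=t_{ij}$, and $E|Q^*|^{r/2}\le C$.

On $\mathcal E=\{R_iR_jR_i'R_j'>0\}$ we have $W+\Xi=V_i-V_j-V_i'+V_j'$. The conditional means and variances of these four independent variables give
$$Q_{ij}=E\{Q^*I(\mathcal E)\mid\mathbf R,\mathbf R'\}.$$
Jensen's inequality yields $EQ_{ij}^2\le E(Q^*)^2\le C$. Since $\Pr(\mathcal E^c)\le4\rho$, Hölder's inequality yields
$$|EQ_{ij}-t_{ij}|=|E\{Q^*I(\mathcal E^c)\}|\le C(4\rho)^{1-2/r}.\qquad∎$$

**Lemma A.2.** *Let $4\le s\le p/16$ and $0<\delta\le1$.*

*(a) Suppose $\delta\le\theta$, and let $0<b\le1/2$. There are two centered laws on $[-2b,2b]^p$ that give the same distribution to $\mathbf X$ and have covariance matrices in $\mathcal U(q,s)$ at spectral distance at least $c_qb^2s\delta^{1-q}$.*

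*(b) Suppose $\delta>\theta$, and let $k=k(\delta)=\lfloor s\delta^{-q}/2\rfloor+1$. Then*
$$3\le k\le s\delta^{-q}\le p/16,\qquad k\delta\ge s\delta^{1-q}/2 .$$
*A positive definite matrix belongs to $\mathcal U(q,s)$ if its diagonal entries are at most $1$ and each row has at most $k$ nonzero off-diagonal entries, all of modulus at most $\delta$.*

*Proof.* In (a) necessarily $q>0$. Put $\theta'=\{s/(2p)\}^{1/q}=32^{-1/q}\theta$. The vectors $b\mathbf U$ and $b\mathbf U+b\sqrt{\theta'}U_0\mathbf 1$ have the same composition. The row sums in Assumption B are at most $1+s/2\le s$. The distance between the covariance matrices is $b^2p\theta'$, and $p\theta=16s\theta^{1-q}\ge16s\delta^{1-q}$.

In (b), the displayed inequalities follow from $s\delta^{-q}\ge4$ and the definition of $\theta$. The row sums are at most $1+k\delta^q\le2+s/2\le s$. ∎

The last lemma is an instance of the duality between moment matching and polynomial approximation. Wu and Yang (2016) prove a sharper result for the logarithm, but the following elementary version suffices.

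**Lemma A.3.** *Let $D\ge1$ be an integer and $u_0=(4D)^{-4}$. There are probability measures $\nu_+,\nu_-$ on $[u_0,1]$ with the same moments up to order $D$ and with $\int\log u\,d(\nu_+-\nu_-)\ge1/2$.*

*Proof.* Suppose a polynomial $\phi$ of degree at most $D$ satisfies $|\phi-\log|\le1/4$ on $[u_0,1]$. Then $\phi(eu_0)-\phi(u_0)\ge1/2$. On the other hand $\sup|\phi|\le7D$, so Markov's polynomial inequality gives $\sup|\phi'|\le15D^3$. Hence $\phi(eu_0)-\phi(u_0)\le30D^3u_0<1/2$, a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure of total mass $1$ in absolute value annihilates these polynomials and integrates $\log$ to at least $1/4$. Its positive and negative parts each have mass $1/2$. Doubling them gives $\nu_\pm$. ∎

### Proof of Theorem 4.1

**Step I: the variation matrix.** Each group contains at least $n/(4M)$ pairs. By Lemma A.1, each group average has standard deviation at most $w=2C_0\sqrt{M/n}$. If $|\hat t_{ij}-EQ_{ij}|>zw$ with $z\ge1$, more than half of the averages deviate by more than $zw$. By Chebyshev's inequality and a union bound over sets of groups, this has probability at most $2^Mz^{-M}$.

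Define
$$\Delta=2ew+C_0\rho^{1-2/r},\qquad \chi_{ij}=(|\hat t_{ij}-t_{ij}|-\Delta)_+ ,$$
so that $\chi_{ii}=0$. For $u\ge1$ we obtain $\Pr\{\chi_{ij}>2ew(u-1)\}\le(eu)^{-M}$. Consequently
$$\Pr(\chi_{ij}>0)\le e^{-M},\qquad E\chi_{ij}^2\le(2ew)^2\int_1^\infty\frac{2(u-1)}{(eu)^M}\,du=\frac{2(2ew)^2e^{-M}}{(M-1)(M-2)}\le\frac{Ce^{-M}}n.\tag{A.1}$$

**Step II: the basis variances.** By Assumption B, each row of $\Omega_0$ has at most $p/16$ entries of modulus greater than $\theta$. Fix $i$. The fraction of pairs $(j,l)$ with $\max(|\omega_{ij}|,|\omega_{il}|,|\omega_{jl}|)>\theta$ is then at most $3/16$.

Let $\bar\chi_i=p^{-2}\sum_{j,l}(\chi_{ij}+\chi_{il}+\chi_{jl})$. The fraction of pairs with $\chi_{ij}+\chi_{il}+\chi_{jl}>4\bar\chi_i$ is at most $1/4$. More than half of the pairs avoid both exceptions, so (2.1) gives
$$|\hat d_i-\omega_{ii}|\le3\theta+\tfrac32\Delta+2\bar\chi_i .$$
It follows that
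$$|\tilde\omega_{ij}-\omega_{ij}|\le3\theta+2\Delta+\bar\chi_i+\bar\chi_j+\tfrac12\chi_{ij}.$$
Choose $C_1$ so that $\lambda_*\ge3\theta+2\Delta$. The first assertion follows from (A.1) and a union bound. The second follows from (A.1) and Minkowski's inequality. ∎

### Proof of Theorem 4.2

Let $\lambda\ge\lambda_*$, and let $H$ be the matrix with entries $H_{ij}=(|\tilde\omega_{ij}-\omega_{ij}|-\lambda_*)_+$. If $|z-\omega|\le\lambda$, then $\tau_\lambda(z)$ lies between $0$ and $\omega$ and within $2\lambda$ of $\omega$. Since $\tau_\lambda$ is 1-Lipschitz,
$$|\hat\omega_{ij}-\omega_{ij}|\le\min(|\omega_{ij}|,2\lambda)+H_{ij}\le|\omega_{ij}|^q(2\lambda)^{1-q}+H_{ij}.$$
As in Cai and Zhou (2012), we treat the two parts separately. The spectral norm of a symmetric matrix is at most its largest absolute row sum, and it does not decrease when the entries are replaced by upper bounds for their moduli. Therefore
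$$\|\hat\Omega-\Omega_0\|_2\le s(2\lambda)^{1-q}+\|H\|_F .$$

By Theorem 4.1, $H=0$ with probability at least $1-p^2e^{-M}$. Both statements in (a) hold on that event.

In (b) we have $3\le M\le4\ell\le n/2$, and hence $\lambda\le2C_1(\lambda_0+\bar\rho^{\,1-2/r})$. Theorem 4.1 also gives
$$E\|H\|_F\le Cpe^{-\ell}n^{-1/2}\le Csn^{-(1-q)/2}\le Cs\lambda_0^{1-q}.\qquad∎$$

### Proof of Theorem 4.3

We first construct two laws that differ only when one taxon dominates the sample. We then perturb them so that the count distributions agree exactly while the covariance matrices remain sparse.

**Step I: two nearly indistinguishable laws.** Note that $p\ge64$. In this proof put $L=K\log(Np)$ and $\beta=2N^2pe^{-L}$. For $K\ge8$ we have $\beta p^3\le2e^{-L/2}$ and $L\ge K$. We can therefore fix $K=K(r)$ so that
$$64\,\beta p^3(2L)^{r+2}\le1.\tag{A.2}$$
Let
$$\eta=\min\Big\{\frac14,\frac p{16(2L)^r}\Big\},\qquad a=\tfrac12(4\eta)^{-1/r},\qquad\delta=2\eta a^2=\tfrac18(4\eta)^{1-2/r}.$$
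Then $1/2\le a\le L$. Since $L^r\le C(\log^rN+p)$, we have $\eta\ge c\min(1,p/\log^rN)$. It thus suffices to achieve a separation of $cs\delta^{1-q}$. By Lemma A.2(a) with $b=1/2$, we may assume $\delta>\theta$.

Let $k=k(\delta)$ and $B=\{1,\dots,k\}$, and let $J$ be uniform on $B^c$, independent of the signs. For $v\in\{0,1\}$ let $P_v$ be the law of
$$\mathbf Y=\begin{cases}\mathbf U/2&\text{with probability }1-2\eta,\\-2L\mathbf e_J&\text{with probability }\eta,\\2L\mathbf e_J+vaU_0\mathbf 1_B&\text{with probability }\eta.\end{cases}$$
Both laws are centered and supported on $\mathcal K=[-2L,2L]^p$. The covariance matrix of $P_0$ is diagonal, and that of $P_1$ exceeds it by $\eta a^2\mathbf 1_B\mathbf 1_B^\top$. Under either law,
$$E|Y_j|^r\le2^{-r}+\max\{4\eta(2L)^r/p,\ \eta a^r\}\le1/2 .$$

**Step II: a bound on test functions.** Let $\mathcal F$ be the linear space of functions on $\mathcal K$ of the form
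$$F(\mathbf y)=f(x(\mathbf y))+\sum_ib_iy_i+\sum_{i<j}b_{ij}y_iy_j,$$
where $f$ is a polynomial of total degree at most $N$ and $b_{ij}=0$ whenever $i,j\in B$. Write $b_{ji}=b_{ij}$. We claim that
$$\Big|\int F\,d(P_0-P_1)\Big|\le12\,\eta\beta p^2L^2\sup_{\mathcal K}|F|\qquad(F\in\mathcal F).\tag{A.3}$$

Assume $\sup_{\mathcal K}|F|\le1$, and let $\|f\|$ be the maximum of $|f|$ on the closed simplex. For $\mathbf x,\mathbf x'$ in the simplex and $w\in[0,1]$, Markov's polynomial inequality on the segment joining them gives
$$|f((1-w)\mathbf x+w\mathbf x')-f(\mathbf x)|\le2N^2w\|f\|.$$
We use this twice. First, if $y_l=2L$ and all other coordinates of $\mathbf y$ are at most $L$, then $1-x_l(\mathbf y)\le pe^{-L}$, so
$$|f(x(\mathbf y))-f(\mathbf e_l)|\le\beta\|f\|.\tag{A.4}$$
Second, take $w=pe^{-L}$ and $\mathbf x'=\mathbf 1/p$. The point $(1-w)\mathbf x+w\mathbf x'$ has all coordinates in $[e^{-L},1]$, so it equals $x(\mathbf y)$ for some $\mathbf y\in\mathcal K$. Hence
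$$\|f\|\le\sup_{\mathbf y\in\mathcal K}|f(x(\mathbf y))|+\beta\|f\|.\tag{A.5}$$

Put $G=1+\beta\|f\|$. For distinct $i,j,l$ and signs $z,z'$, the value of $F$ at $\mathbf y=2L\mathbf e_l+z\mathbf e_i+z'\mathbf e_j$ is
$$f(x(\mathbf y))+2Lb_l+z(b_i+2Lb_{il})+z'(b_j+2Lb_{jl})+zz'b_{ij}.$$
Multiply by $zz'$, or by $z$, and average over the four choices of signs. With (A.4) this gives $|b_{ij}|\le G$ and $|b_i+2Lb_{il}|\le G$. The indices were arbitrary, so $|b_i|\le3LG$ for all $i$. Now (A.5) yields
$$\|f\|\le1+6pL^2G+2p^2L^2G+\beta\|f\|\le3p^2L^2(1+\beta\|f\|).$$
By (A.2), $\|f\|\le6p^2L^2$.

The linear and quadratic terms of $F$ integrate to zero under both $P_0$ and $P_1$. The two laws differ only in their third component, where (A.4) applies. The left side of (A.3) is therefore at most $2\eta\beta\|f\|$, which proves the claim.

**Step III: exact matching.** By (A.3) and the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $\mathcal K$ such that
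$$\int F\,d\mu=\int F\,d(P_0-P_1)\quad(F\in\mathcal F),\qquad \mu_+(\mathcal K)+\mu_-(\mathcal K)\le12\eta\beta p^2L^2 .$$
Since $\mathcal F$ contains the constants, $\mu_+$ and $\mu_-$ have equal mass.

Choose $d$ with $p<2^d\le2p$, and distinct nonzero vectors $v_1,\dots,v_p\in\mathbb F_2^d$. Each $u\in\mathbb F_2^d$ defines the sign change $y_i\mapsto(-1)^{\langle u,v_i\rangle}y_i$. Let $\nu$ be the sum of the images of $\mu_-$ under the sign changes with $u\ne0$. By orthogonality of characters, $\mu_-+\nu$ integrates every $y_i$, and every $y_iy_j$ with $i\ne j$, to zero. Its mass $\gamma=2^d\mu_-(\mathcal K)$ is at most $12\eta\beta p^3L^2$, so (A.2) gives
$$\gamma(2L)^r\le\eta/16 .$$

Define the probability measures
$$\tilde P_0=\frac{P_0+\mu_-+\nu}{1+\gamma},\qquad\tilde P_1=\frac{P_1+\mu_++\nu}{1+\gamma}.$$
They give the same integral to every $F\in\mathcal F$. Multinomial probabilities are polynomials of degree $N$ in $\mathbf X$, so the two distributions of $\mathbf R$ coincide.

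The law $\tilde P_0$ is centered and has a diagonal covariance matrix $\Omega$. By agreement on $\mathcal F$, the law $\tilde P_1$ is also centered, and the off-diagonal entries of its covariance matrix $\Omega'$ vanish outside $B\times B$. For $i,j\in B$,
$$(\Omega'-\Omega)_{ij}=\frac{\eta a^2+\int y_iy_j\,d\mu}{1+\gamma}\in[\delta/3,\delta],$$
because $|\int y_iy_j\,d\mu|\le\gamma(2L)^2\le\eta a^2/4$ and $\gamma\le1/64$.

Under both laws $E|Y_j|^r\le1/2+\eta/16\le1$. Both matrices are positive definite, owing to the component $\mathbf U/2$. By Lemma A.2(b), both laws lie in $\mathcal P_r$, and
$$\|\Omega'-\Omega\|_2\ge k\delta/3\ge s\delta^{1-q}/6.\qquad∎$$

### Proof of Theorem 4.4

**Step I: upper bound.** Let $N<\infty$. If $\max_i|Y_i|\le\frac14\log N$, then $X_j\ge1/(p\sqrt N)$ for all $j$. Since $\Pr(R_j=0\mid\mathbf Y)\le e^{-NX_j}$, every law in $\mathcal P_r$ satisfies
$$\rho\le p\Big(\frac{4\kappa}{\log N}\Big)^r+e^{-\sqrt N/p}\le p\Big(\frac{4\kappa}{\log N}\Big)^r+\frac p{\sqrt N}\le\frac{Cp}{\log^rN}.\tag{A.6}$$
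For $N=\infty$ we have $\rho=0$.

If $n\ge8\ell$, Theorem 4.2(b) with $r=4$ bounds the risk by $Cs(\lambda_0+\sqrt p/\log^2N)^{1-q}$. The zero matrix always has risk $\|\Omega_0\|_2\le s\kappa^{2(1-q)}$. This accounts for the minimum with $1$. It also covers $n<8\ell$, where $\lambda_0>8^{-1/2}$.

**Step II: lower bound.** It suffices to prove $\mathfrak M(\mathcal P_4,N)\ge cs\delta^{1-q}$ for each of
$$\delta=\theta,\qquad\delta=\min(1,\sqrt p/\log^2N),\qquad\delta=\min(1,\sqrt{\ell/n}).$$
There is nothing to prove when $\delta=0$. The first two cases follow from Le Cam's bound, applied to Lemma A.2(a) with $b=1/2$ and to Theorem 4.3.

In the third case we may assume $\delta>\theta$. Let $k=k(\delta)$ and $m=\lfloor p/k\rfloor\ge16$. Since $\delta\ge n^{-1/2}$, we have $k\le sn^{q/2}$, and so $\ell\le\log(e+2m)\le2\log m$.

Take disjoint sets $B_1,\dots,B_m$ of size $k$, and put $\eta=\delta^2/8$. Let $I_1,\dots,I_m$ be independent Bernoulli$(\eta)$ variables, independent of the signs. Let $P$ be the law of
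$$\mathbf Y=\tfrac12\mathbf U+\tfrac12\eta^{-1/4}\sum_{a=1}^mI_aU_a'\mathbf 1_{B_a},$$
and let $P_a$ be its conditional law given $I_a=0$. Under $P_a$ we have $EY_j^4\le1$, and the covariance matrix is
$$\Omega_a=\tfrac14\mathrm{Id}+\tfrac14\sqrt\eta\sum_{a'\ne a}\mathbf 1_{B_{a'}}\mathbf 1_{B_{a'}}^\top .$$
Thus $P_a\in\mathcal P_4$, and $\|\Omega_a-\Omega_{a'}\|_2=k\sqrt\eta/4$ for $a\ne a'$. As measures,
$$P_a^{\otimes n}\le(1-\eta)^{-n}P^{\otimes n}\le e^{\ell/4}P^{\otimes n}\le\sqrt m\,P^{\otimes n},$$
and the same inequality holds for the induced laws of the data.

For any estimator $\check\Omega$, the $m$ events $\{\|\check\Omega-\Omega_a\|_2<k\sqrt\eta/8\}$ are disjoint. One of them has probability at most $1/m$ under $P$, and hence at most $m^{-1/2}\le1/4$ under the corresponding $P_a$. The risk at that $P_a$ is at least $3k\sqrt\eta/32\ge cs\delta^{1-q}$. ∎

### Proof of Theorem 4.5

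**Step I: upper bound.** Let $t\ge\sigma^2/2$. The function $y-y^2/\sigma^2$ decreases on $[t,\infty)$, so $E\{e^{Y_i}I(Y_i>t)\}\le2e^{t-t^2/\sigma^2}$. Therefore
$$\Pr\Big(\sum_ie^{Y_i}>2pe^t\Big)\le\Pr\Big(\sum_ie^{Y_i}I(Y_i>t)>pe^t\Big)\le2e^{-t^2/\sigma^2}.$$
Also $\Pr(Y_j<-t)\le2e^{-t^2/\sigma^2}$. Outside these two events $NX_j\ge e^{L-2t}/2$, so
$$\rho\le4e^{-t^2/\sigma^2}+\exp(-e^{L-2t}/2).$$
Taking $t=(1-\varepsilon/4)L/2$ gives $\rho\le C\exp\{-(1-\varepsilon/2)L^2/(4\sigma^2)\}$. Bounded values of $L$ are covered by enlarging $C$.

Assumption A holds with $r=4/\varepsilon$ and some $\kappa=\kappa(\sigma,\varepsilon)$. Then $1-2/r=1-\varepsilon/2$, and Theorem 4.2(b) gives the upper bound. For $n<8\ell$ use the zero matrix, as before.

**Step II: two laws.** Let $D=\lceil\log_2(4np)\rceil$ and take $\nu_\pm$ from Lemma A.3. Define
$$t=\tfrac12\log(6N/p),\quad \bar t=t+4\log(4D),\quad\delta=\tfrac12e^{-\bar t^{\,2}/\sigma^2},\quad\eta=\delta/\bar t^{\,2},\quad b=\min(1/2,\sigma/4).$$
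We shall show that
$$\mathfrak M(\mathcal G_\sigma,N)\ge cs\delta^{1-q}/\bar t^{\,2}.\tag{A.7}$$
By Lemma A.2(a) we may assume $\delta>\theta$. Put $k=k(\delta)$ and $k'=\lceil k/2\rceil\ge2$.

For a sign $\zeta$, draw $u\sim\nu_\zeta$ and form the vector
$$\big(\log(e^{-t}u),\ \log(e^t-e^{-t}u)\big)\in[-\bar t,-t]\times[0,t].\tag{A.8}$$
Write its mean as $\mathbf c+\zeta\mathbf w$, where $\mathbf c,\mathbf w\in\mathbb R^2$ do not depend on $\zeta$. Then $c_1\le-t$ and $w_1\ge1/4$. Let $\Lambda_\zeta$ be the equal mixture of the law of (A.8), which we call the active branch, and the point mass at $-\mathbf c$. Its mean is $\zeta\mathbf w/2$. The total abundance $e^{y_1}+e^{y_2}$ equals $e^t$ in the active branch and is a constant at least $e^t$ in the other.

Group the taxa into $m=\lfloor p/2\rfloor$ pairs, and generate $\mathbf Y$ as follows.

- With probability $1-\eta$, put $\mathbf Y=b\mathbf U$.
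- With probability $\eta$, draw uniform signs $\zeta_1,\dots,\zeta_m$, called labels, and then draw the pairs independently from $\Lambda_{\zeta_1},\dots,\Lambda_{\zeta_m}$. If $p$ is odd, put $Y_p=0$.

Under $P_0$ the labels are independent. Under $P_1$ the first $k'$ labels equal one common sign, and the others are independent of it and of each other.

Both laws are centered and satisfy $E\exp(Y_j^2/\sigma^2)\le e^{1/16}+1/2<2$. Their covariance matrices are positive definite, with diagonal entries at most $b^2+\delta\le1$. Each row has at most $2k'-1\le k$ nonzero off-diagonal entries, each of modulus at most $\eta\bar t^{\,2}=\delta$. By Lemma A.2(b), both laws lie in $\mathcal G_\sigma$.

On the first coordinates of the first $k'$ pairs, the difference of the covariance matrices is $\frac14\eta w_1^2(\mathbf 1\mathbf 1^\top-\mathrm{Id})$. Their spectral distance is therefore at least
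$$(k'-1)\eta/64\ge k\eta/256\ge s\delta^{1-q}/(512\,\bar t^{\,2}).$$

**Step III: the count distributions are close.** Condition on the use of the component of probability $\eta$ and on the set of active pairs. This information has the same law under $P_0$ and $P_1$ and is independent of the labels. The total abundance of every pair is now deterministic. The numbers of reads $N_1,\dots,N_m$ falling in the pairs are thus independent of the labels and of the variables $u$. For an active pair, $N_a$ is binomial with success probability at most $1/m\le3/p$, so
$$E\binom{N_a}l\le\frac{(3N/p)^l}{l!}.$$

Given also the totals $N_a$ and the labels, the pairs split their reads independently. For an inactive pair the split does not depend on the label. For an active pair, the first count is Binomial$(N_a,e^{-2t}u)$ with $u\sim\nu_{\zeta_a}$. Now use the identity
$$\binom{N_a}jz^j(1-z)^{N_a-j}=\sum_{l\ge j}(-1)^{l-j}\binom{N_a}l\binom ljz^l .$$
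The moments of $\nu_\pm$ agree up to order $D$ and lie in $[0,1]$. Changing the label of an active pair therefore changes the law of its split by at most $\frac12\sum_{l>D}\binom{N_a}l(2e^{-2t})^l$ in total variation. Since $e^{2t}=6N/p$, the expectation of this bound is at most $\frac12\sum_{l>D}1/l!\le2^{-D}$.

Under either $P_0$ or $P_1$, the law of $\mathbf R$ is consequently within $m2^{-D}$ of the law obtained by setting every label to $+$. The two laws of the $n$ samples are within $np2^{-D}\le1/4$ of each other, and Le Cam's bound gives (A.7).

Finally, $\bar t^{\,-2}\ge c\exp\{-(1-q)\bar t/\sigma^2\}$ and $2(\bar t+1)\le L+C\log\log(np)$. Together with $\bar t^{\,2}+\bar t\le(\bar t+1)^2$, these turn (A.7) into the stated lower bound.

Under the asymptotic conditions of the theorem,
$$L=\alpha\sqrt{\log n}+o(1),\qquad\log\log(np)=o(\sqrt{\log n}),\qquad\lambda_0=O(\sqrt{\log p/n}),\qquad \log p=n^{o(1)}.$$
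The last assertion follows from the two bounds, since $\varepsilon$ is arbitrary. ∎
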